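# A Short Proof of the Guarantees for Democratic Source Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha, Pilanci and Goldsmith showed that Democratic Source Coding compresses every vector in $\mathbb R^n$ to $R$ bits per dimension with a relative error bound independent of $n$. From this they derived convergence rates for optimization under a communication budget. Their proof imports Kashin's theorem through concentration of measure, a net argument and an uncertainty principle. We give a short, self-contained proof that needs none of these. The error is governed by the nearest facet of a randomly projected cube. Each facet corresponds to a uniformly random point on a sphere, so one volume computation controls them all. The resulting constant is explicit and grows more slowly than the original one as the redundancy tends to zero. We also derive the two convergence theorems.

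## 1 Introduction

Suppose that a worker evaluates gradients of an objective $f$ on $\mathbb R^n$ and may send a server only $R$ bits per dimension in each iteration. Lower bounds are known in two settings:

(i) For $L$-smooth, $\mu$-strongly convex objectives with exact gradients, quantized gradient descent has worst-case linear rate at least $\max\{\frac{L-\mu}{L+\mu},2^{-R}\}$ [2].

(ii) For convex objectives on a domain of diameter $D$, with noisy subgradients of norm at most $B$, the minimax gap after $T$ iterations is at least of order $DB/\sqrt{T\min\{1,R\}}$ [3].

Saha, Pilanci and Goldsmith [1] treat both settings with one quantizer, **Democratic Source Coding (DSC)**. It writes the input as $y=Sx$, where $S$ is a random $n\times N$ matrix with orthonormal rows and $\|x\|_\infty$ is minimal, and then rounds the coordinates of $x$. Let $\lambda=N/n>1$. Their main theorem says that, with probability $1-e^{-\Omega(n)}$, the decoded vector $\mathsf Q_d(y)$ satisfies

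$$\|y-\mathsf Q_d(y)\|_2\le 2^{1-R/\lambda}K_u\|y\|_2, \tag{1}$$

where $K_u$ depends only on $\lambda$. They also analyze a faster relaxation, **Near-Democratic Source Coding (NDSC)**, which loses a factor of order $\sqrt{\log N}$.

The difficulty in (1) is that $K_u$ must not depend on the dimension. This is a form of Kashin's theorem [4], which [1] takes from [5, 6]. We prove it directly.

### 1.1 Our Contributions

(i) We bound $K_u$ by a finite sum over the facets of $S[-1,1]^N$ (Lemma 1). This is the new step, and Appendix A contains all of it. Inequality (1) then follows in two lines, simultaneously for all $y$.

(ii) For $\lambda=1+\varepsilon$ with small $\varepsilon$, we obtain $K_u=O(\varepsilon^{-3/2})$ with failure probability $e^{-\varepsilon n}$. The corresponding values in [1] are $O(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$ and $2e^{-c\varepsilon^2n}$.

(iii) We recover the NDSC error bound and both convergence theorems. Theorems 1–3 are numbered as in [1]. For NDSC with error feedback, one must specify how the frame is reused, which we do in §4.1.

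Beyond elementary facts, the only result we quote is the textbook rate of unquantized gradient descent.

### 1.2 Significance and Related Work

**Proofs of Kashin's Theorem.** The standard proofs need a device for controlling infinitely many directions at once (Table 1). The closest to ours, and the shortest we know, is Szarek's volume-ratio argument [7], from which we take the polar-coordinate identity for a negative moment of the $\ell_1$ norm. That argument must then convert an average into a worst-case bound by estimating the measure of spherical caps, and it ends with a constant exponential in $1/\varepsilon$. We need no such conversion, because the worst direction belongs to an explicit finite list. We do not reach the optimal dependence on $\varepsilon$, which is due to Garnaev and Gluskin [8].

| Proof | Control of all directions | Order of $K_u$ |
|---|---|---|
| Szarek [7] | Averaging over subspaces, Lipschitz bound, measure of caps | $C^{1/\varepsilon}$ |
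| Garnaev–Gluskin [8], Makovoz [9] | Covering estimates | $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ |
| Via Gordon [10] | Gaussian min–max comparison, width estimate | $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ |
| [5, 6], as used in [1] | Concentration, nets, uncertainty principle | $\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}$ |
| **This paper** | Sum over facets | $\varepsilon^{-3/2}$ |

*Table 1: Comparison of proofs for $\lambda=1+\varepsilon$.*

**Faces of Random Polytopes.** The description of the facets of a projected cube is classical, and Donoho and Tanner [11] count faces in the random case. Its counterpart for $\ell_\infty$ minimization is that some minimizer has at least $N-n+1$ coordinates of maximal magnitude [6]. Union bounds over facets are a familiar tool for convex hulls of random points, as in [12]. To our knowledge, they have not previously been combined with the volume identity to prove Kashin's theorem.

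**Quantized Optimization.** Quantizing a Kashin representation was proposed in [5], and a subsampled one-bit version appears in [13]. The algorithms below come from [1]. Their analysis uses the error-feedback identity of [2] and the second-moment argument of [3]. The flattening effect of randomized Hadamard matrices is from [14].

## 2 Democratic Embeddings

Throughout, $S\in\mathbb R^{n\times N}$ is a **Parseval frame**, meaning that $SS^\top=I_n$. Hence $\|Sx\|_2\le\|x\|_2$ and $\|S^\top y\|_2=\|y\|_2$. A **Haar frame** consists of $n$ rows of a uniformly random $N\times N$ orthogonal matrix. Logarithms are natural.

**Definition 1 (Democratic embedding).** A democratic embedding $x_d$ of $y\in\mathbb R^n$ is a minimizer in the linear program

$$\|y\|_S:=\min\{\|x\|_\infty: Sx=y\}.$$

The **Kashin constant** of $S$ is $\kappa=\sqrt N\max_{\|y\|_2=1}\|y\|_S$.

The function $\|\cdot\|_S$ is the norm with unit ball $S[-1,1]^N$. It satisfies

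$$\|y\|_2\le\sqrt N\,\|y\|_S\le\kappa\|y\|_2, \tag{2}$$

so $\kappa\ge1$.

**Lemma 1 (Kashin constant of a Haar frame).** *Let $S$ be a Haar frame with $N>n$, and put $d=N-n+1$. Then*

$$\mathbb E\,\kappa^d\le\big(e^2(N/d)^{3/2}\big)^d.$$

*Consequently, with probability at least $1-e^{-(\lambda-1)n}$,*

$$\kappa\le K(\lambda):=e^3\Big(\frac{\lambda}{\lambda-1}\Big)^{3/2}.$$

The proof, in Appendix A, associates to each facet a vector in the row space of $S$ supported on $d$ coordinates. For each fixed support, the direction of that vector is uniformly distributed.

The results of [1] also apply to any Parseval frame that satisfies an uncertainty principle. The next lemma covers that formulation. It is not needed for Haar frames.

**Lemma 2 (Frames with an uncertainty principle).** *Let $\eta,\delta\in(0,1)$, with $\delta N$ an integer. Suppose that $\|Sx\|_2\le\eta\|x\|_2$ whenever $x$ has at most $\delta N$ nonzero coordinates. Then*

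$$\kappa\le\frac{\eta}{(1-\eta^2)\sqrt\delta}.$$

This is smaller, by a factor $1+\eta$, than the constant used in [1, 6]. Appendix B gives the proof, a standard splitting into large and small coordinates (compare [15]).

### 2.1 Near-Democratic Embeddings

The **near-democratic embedding** of $y$ is $x_{nd}=S^\top y$. Here we also allow a **randomized Hadamard frame** $S=P\Delta H$. The matrix $H$ is orthogonal with entries $\pm N^{-1/2}$, the matrix $\Delta$ is diagonal with independent uniform signs, and $P$ selects $n$ rows independently of $\Delta$.

**Lemma 3 (Near-democratic embeddings).** *Put $\gamma=2\sqrt{\log(2N)}$ and $p=\gamma^2$. For a Haar or randomized Hadamard frame and any fixed $y$,*

$$\mathbb E\big(\sqrt N\,\|S^\top y\|_\infty\big)^p\le\frac{(\gamma\|y\|_2)^p}{2N}.$$

This is the usual Chernoff bound written as a moment estimate. Appendix C proves it for both classes of frames together.

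## 3 Democratic Source Coding

Given $R>0$, choose an integer $M$ with $2^{R/\lambda-1}\le M\le2^{R/\lambda}$. For example, $M=2^{\lfloor R/\lambda\rfloor}$ always qualifies.

Let $x$ be an embedding of $y$. Divide $[-\|x\|_\infty,\|x\|_\infty]$ into $M$ equal intervals, and form $x'$ by moving each coordinate of $x$ to the midpoint of its interval. There are $M^N\le2^{nR}$ possible messages, and

$$\|x'-x\|_\infty\le\|x\|_\infty/M. \tag{3}$$

The decoder returns $Sx'$. We denote this by $\mathsf Q_d(y)$ when $x=x_d$ and by $\mathsf Q_{nd}(y)$ when $x=x_{nd}$. As in Theorems 1 and 2 of [1], the decoder is given the scalar $\|x\|_\infty$.

**Theorem 1 (Quantization error of DSC and NDSC).**

*(a) If $K_u\ge\kappa$, then for all $y\in\mathbb R^n$,*

$$\|y-\mathsf Q_d(y)\|_2\le2^{1-R/\lambda}K_u\|y\|_2.$$

*For a Haar frame with $\lambda>1$, this holds with $K_u=K(\lambda)$ with probability at least $1-e^{-(\lambda-1)n}$. For a frame as in Lemma 2, it holds with $K_u=\eta/((1-\eta)\sqrt\delta)$.*

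*(b) For a Haar or randomized Hadamard frame and any fixed $y$, with probability at least $1-\frac1{2N}$,*

$$\|y-\mathsf Q_{nd}(y)\|_2\le2^{2-R/\lambda}\sqrt{\log(2N)}\,\|y\|_2.$$

The proof combines (3) with the lemmas of §2 and appears in Appendix D.

## 4 Optimization Algorithms

### 4.1 Smooth and Strongly Convex Objectives with Exact Gradients

Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ satisfying $\|x^*\|_2\le D$. Let $\mathsf Q$ be either quantizer. The algorithm **DGD-DEF** starts from $\hat x_0=e_{-1}=0$ and iterates

$$
\begin{aligned}
z_t&=\hat x_t+\alpha e_{t-1}, & u_t&=\nabla f(z_t)-e_{t-1},\\
e_t&=\mathsf Q(u_t)-u_t, & \hat x_{t+1}&=\hat x_t-\alpha\mathsf Q(u_t).
\end{aligned}
$$

**Theorem 2 (Convergence of DGD-DEF).** *Let $0<\alpha\le\frac2{L+\mu}$ and $\nu=\big(1-\frac{2\alpha L\mu}{L+\mu}\big)^{1/2}$. The bound*

$$
\|\hat x_T-x^*\|_2\le
\begin{cases}
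\max\{\nu,\beta\}^T\Big(1+\dfrac{\alpha L\beta}{|\beta-\nu|}\Big)D, & \beta\ne\nu,\\[2mm]
\nu^T(1+\alpha LT)D, & \beta=\nu,
\end{cases}
$$

*holds in the following cases.*

*(a) For DSC with $K_u\ge\kappa$ and $\beta=2^{1-R/\lambda}K_u$, it holds for all $f$ and $T$ simultaneously.*

*(b) For NDSC with Haar or randomized Hadamard frames and $\beta=2^{2-R/\lambda}\sqrt{\log(2N)}$, it holds for each $f$ and $T$ with probability at least $1-\frac1{2N}$, under either of two conventions:*

- *An independent frame is drawn in every iteration.*
- *One frame is drawn, and $u_t$ is embedded as $S^\top\nabla f(z_t)-w_{t-1}$. Here $w_{t-1}\in\mathbb R^N$ is the previous rounding error $x'-x$, and $w_{-1}=0$. When $N=n$, this embedding is exactly $S^\top u_t$.*

Part (b) does not cover reusing one frame with $N>n$ while embedding $u_t$ as $S^\top u_t$. The argument in [1] does not establish that variant either, since its NDSC estimate is for a fixed vector and $u_t$ then depends on the frame. Part (a) needs no such qualification.

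The proof is in Appendix E. It measures the error in $\|\cdot\|_S$, and so shows a little more: DSC has linear rate at most $\max\{\nu,1/M\}$, with $\kappa$ entering only the prefactor.

### 4.2 General Convex Objectives with Stochastic Subgradients

Let $f$ be convex, with minimizer $x^*$, on a compact convex set $\mathcal X$ of diameter at most $D$. The oracle returns $\hat g(x)$ with $\mathbb E[\hat g(x)\mid x]\in\partial f(x)$ and $\|\hat g(x)\|_2\le B$. Assume that $nR$ is a positive integer, fix $K_u\ge\sqrt\lambda\,\kappa$, and put

$$k=\min\{N,nR\},\qquad a=\frac{K_uB}{\sqrt{\lambda N}}.$$

By (2), the democratic embedding $x_d$ of $\hat g(\hat x_t)$ lies in $[-a,a]^N$. The worker rounds it to a random $\xi\in\{-a,a\}^N$ with mean $x_d$. It sends the signs of $k$ coordinates, chosen uniformly using independent shared randomness. Let $\tilde\xi$ be $\xi$ with the other coordinates set to zero.

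Starting from $\hat x_0\in\mathcal X$, the algorithm **DQ-PSGD** iterates

$$q_t=\frac Nk S\tilde\xi,\qquad \hat x_{t+1}=\Gamma_{\mathcal X}(\hat x_t-\alpha q_t),$$

where $\Gamma_{\mathcal X}$ is Euclidean projection. It returns $\bar x_T=\frac1T\sum_{t=1}^T\hat x_t$.

**Theorem 3 (Convergence of DQ-PSGD).** *With $\alpha=\frac D{BK_u}\sqrt{\min\{1,R\}/T}$, every such objective and oracle satisfy*

$$\mathbb Ef(\bar x_T)-f(x^*)\le\frac{K_uDB}{\sqrt{T\min\{1,R\}}}.$$

*For a Haar frame with $\lambda>1$, the choice $K_u=\sqrt\lambda\,K(\lambda)$ is admissible with probability at least $1-e^{-(\lambda-1)n}$.*

The proof, in Appendix F, works for any unbiased rounding with values in $[-a,a]^N$. This includes the dithered gain-shape construction of [1].

The factor $\sqrt\lambda$ comes from charging all $N$ coordinates to a budget of $nR$ bits. The proof in [1] counts bits as though $N=n$. With that count, take $k=N\min\{1,R\}$ and $a=K_uB/\sqrt N$. The same proof then gives Theorem 3 for every $K_u\ge\kappa$.

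## 5 Conclusions

The dimension-free error of DSC follows from the description of the facets of a projected cube, rotational invariance, and the volume of the $\ell_1$ ball. The argument uses rotational invariance in an essential way, so it does not give a constant Kashin bound for structured frames such as Hadamard frames.

# Appendices

## A Proof of Lemma 1: Kashin Constant of a Haar Frame

**The nearest facet.** By Definition 1, $\sqrt N/\kappa$ is the radius of the largest Euclidean ball about the origin inside the polytope $S[-1,1]^N$. This is the distance from the origin to the nearest facet hyperplane. Let $u$ be the outer unit normal of that facet, and put $v=S^\top u$. Since $\langle Sx,u\rangle=\langle x,v\rangle$, the distance equals $\|v\|_1$, and the facet is the image under $S$ of

$$\{x\in[-1,1]^N:\ x_i=\operatorname{sign}v_i\text{ whenever }v_i\ne0\}.$$

A facet has dimension $n-1$, so $v$ has at least $n-1$ zero coordinates. Therefore

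$$\kappa=\sqrt N/\|v\|_1 \tag{4}$$

for a unit vector $v$ in the row space of $S$ with at most $d$ nonzero coordinates.

**One support.** The row space is a uniformly random $n$-dimensional subspace. We may therefore realize it as the kernel of a $(d-1)\times N$ standard Gaussian matrix $G$. Fix a set $I$ of $d$ coordinates. The vectors of $\ker G$ supported in $I$ form the kernel of the $(d-1)\times d$ Gaussian submatrix $G_I$. This kernel is almost surely a line, and its law is rotation invariant. A unit vector $\theta_I$ spanning it, taken with a random sign, is thus uniform on the sphere of $\mathbb R^d$.

Integrating in polar coordinates gives

$$\mathbb E\|\theta_I\|_1^{-d}=\frac{\operatorname{vol}(B_1^d)}{\operatorname{vol}(B_2^d)}\le\frac{2^d/d!}{(2/\sqrt d)^d}=\frac{d^{d/2}}{d!}.$$

Here $B_1^d$ and $B_2^d$ are the unit $\ell_1$ and $\ell_2$ balls, and we used $[-d^{-1/2},d^{-1/2}]^d\subseteq B_2^d$.

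**Summing over supports.** The vector $v$ in (4) equals $\pm\theta_I$ for some $I$. Using $\binom Nd\le N^d/d!$ and $d!\ge(d/e)^d$, we obtain

$$\mathbb E\,\kappa^d\le N^{d/2}\sum_{|I|=d}\mathbb E\|\theta_I\|_1^{-d}\le\frac{N^{3d/2}d^{d/2}}{(d!)^2}\le\big(e^2(N/d)^{3/2}\big)^d.$$

By Markov's inequality, $\kappa\le e^3(N/d)^{3/2}$ with probability at least $1-e^{-d}$. The lemma follows because $d>(\lambda-1)n$. ∎

## B Proof of Lemma 2: Frames with an Uncertainty Principle

The derivation of (4) applies to every Parseval frame. Take $v=S^\top u$ as there. Let $h$ keep the $\delta N$ coordinates of $v$ of largest magnitude and vanish elsewhere. Then

$$\|h\|_2^2=\langle h,v\rangle=\langle Sh,u\rangle\le\eta\|h\|_2.$$

Hence $\|h\|_2\le\eta$ and $\|v-h\|_\infty\le\eta/\sqrt{\delta N}$. It follows that

$$1-\eta^2\le\|v-h\|_2^2\le\frac{\eta}{\sqrt{\delta N}}\|v\|_1=\frac{\eta}{\kappa\sqrt\delta}.\qquad∎$$

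## C Proof of Lemma 3: Near-Democratic Embeddings

Assume $\|y\|_2=1$, and let $X$ be a coordinate of $\sqrt N S^\top y$. For both classes of frames, $\mathbb Ee^{sX}\le e^{s^2/2}$ for all real $s$:

- For a Hadamard frame, given $P$, the variable $X$ has the law of $\sum_i\pm y_i$ with independent uniform signs. Apply $\cosh t\le e^{t^2/2}$.
- For a Haar frame, $X$ has the law of $\sqrt N g_1/\|g\|_2$, with $g$ standard Gaussian in $\mathbb R^N$. The length and direction of $g$ are independent, and $\mathbb E\|g\|_2^{2j}\ge N^j$ by Jensen's inequality. So $\mathbb EX^{2j}\le\mathbb Eg_1^{2j}$, while the odd moments vanish.

Since $t\le e^{t-1}$ and $p=\gamma^2$,

$$\mathbb E(|X|/\gamma)^p\le\mathbb Ee^{\gamma|X|-\gamma^2}\le2e^{-\gamma^2/2}=\frac1{2N^2}.$$

Summing over the $N$ coordinates proves the lemma. ∎

## D Proof of Theorem 1: Quantization Error

For either embedding, (3) gives

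$$\|Sx'-y\|_2\le\sqrt N\,\|x'-x\|_\infty\le2^{1-R/\lambda}\sqrt N\,\|x\|_\infty.$$

For (a), we have $\sqrt N\|x_d\|_\infty\le\kappa\|y\|_2$ by (2), and Lemmas 1 and 2 bound $\kappa$. For (b), Lemma 3 and Markov's inequality give $\sqrt N\|x_{nd}\|_\infty\le\gamma\|y\|_2$ with probability at least $1-\frac1{2N}$. ∎

## E Proof of Theorem 2: Convergence Rate of DGD-DEF

Substituting the updates gives $z_0=0$ and $z_{t+1}=z_t-\alpha\nabla f(z_t)$. Thus $(z_t)$ is ordinary gradient descent and does not depend on the frames. For $0<\alpha\le2/(L+\mu)$, gradient descent satisfies $\|z_t-x^*\|_2\le\nu^t\|z_0-x^*\|_2$ [16, Thm. 2.1.15]. Writing $g_t=\nabla f(z_t)$, we get

$$\|g_t\|_2\le LD\nu^t,\qquad\|\hat x_T-x^*\|_2\le\nu^TD+\alpha\|e_{T-1}\|_2.$$

Put $W=\sum_{s=1}^T\beta^s\nu^{T-s}$. This equals $T\nu^T$ if $\beta=\nu$, and is at most $\beta\max\{\nu,\beta\}^T/|\beta-\nu|$ otherwise. It therefore suffices to show that

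$$\|e_{T-1}\|_2\le LDW. \tag{5}$$

**DSC.** By (3) and the triangle inequality, $\|e_t\|_S\le(\|g_t\|_S+\|e_{t-1}\|_S)/M$. Iterating and applying (2) gives

$$\|e_{T-1}\|_2\le\kappa LD\sum_{s=1}^TM^{-s}\nu^{T-s}.$$

This proves (5), since $\kappa M^{-s}\le(\kappa/M)^s\le\beta^s$.

**NDSC.** For a random vector $Y$, write $[Y]=(\mathbb E\|Y\|_2^p)^{1/p}$, and put $\tau=(2N)^{-1/p}\le1$. Note that $p,\gamma\ge1$ and $\gamma/M\le\beta$. We show that $[e_{T-1}]\le\tau LDW$. By Markov's inequality, (5) then fails with probability at most $\tau^p=\frac1{2N}$.

With independent frames, condition on the past and apply (3) and Lemma 3. This gives

$$[e_t]\le\tau\beta[u_t]\le\tau\beta\big(LD\nu^t+[e_{t-1}]\big).$$

Iterating and using $\tau^s\le\tau$ proves the claim.

With one frame, $e_t=Sw_t$, and (3) gives $\|w_t\|_\infty\le(\|S^\top g_t\|_\infty+\|w_{t-1}\|_\infty)/M$. Hence

$$\|e_{T-1}\|_2\le\sum_{s=1}^TM^{-s}\sqrt N\,\|S^\top g_{T-s}\|_\infty.$$

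The vectors $g_t$ are deterministic, so Lemma 3 applies to each term. Minkowski's inequality and $\gamma M^{-s}\le\beta^s$ prove the claim. ∎

## F Proof of Theorem 3: Convergence Rate of DQ-PSGD

Each coordinate is retained with probability $k/N$. Given the past and the oracle output, $q_t$ therefore has mean $Sx_d=\hat g(\hat x_t)$. Moreover,

$$\|q_t\|_2\le\frac{Na}{\sqrt k}\le V:=\frac{K_uB}{\sqrt{\min\{1,R\}}}.$$

Projection onto $\mathcal X$ does not increase the distance to $x^*$. Expanding the square and using the subgradient inequality gives

$$2\alpha\,\mathbb E\big[f(\hat x_t)-f(x^*)\big]\le\mathbb E\|\hat x_t-x^*\|_2^2-\mathbb E\|\hat x_{t+1}-x^*\|_2^2+\alpha^2V^2.$$

Sum over $t=1,\dots,T$, where $\hat x_{T+1}$ is used only in the analysis. By convexity and the choice $\alpha=D/(V\sqrt T)$,

$$\mathbb Ef(\bar x_T)-f(x^*)\le\frac{D^2}{2\alpha T}+\frac{\alpha V^2}2=\frac{DV}{\sqrt T}.\qquad∎$$
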